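# Budgeted Rotations: The Exact Price of Learning a Coordinate System for Matrix Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SOAP, Muon and ARO run a simple base optimizer in a rotated coordinate system estimated from gradients. How close can any optimizer come to one that is told the best rotation? We answer this for smooth convex losses on $m\times n$ matrices with Gaussian gradient noise. If the columns form $b$ independent noise blocks, not knowing the rotation multiplies the minimax error by
$$\Theta\big(\min\{m^{1/4},\,1+\sqrt{m/b}\}\big),$$
with no logarithmic factors. In particular, **for a square matrix with independent columns, learning the best rotation costs only a constant factor.** The optimum is attained by sign descent in the rotation that maximizes the ARO objective under a noise budget. In contrast, eigen-rotations and the ARO rotation, with Sign, Adam or RowNorm as base, can lose a factor of order $\sqrt m$ however large $b$ is. For i.i.d. columns the price is $\Theta(1+(m/n)^{1/4})$ and is attained in polynomial time. For general columns, polynomial time cannot attain the optimum if the planted sparse vector problem is hard.

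## 1 Introduction

Coordinatewise optimizers such as Adam depend on the basis in which they run [5, 6]. Gong et al. [1] turned this dependence into a design principle. They wrote one-sided SOAP [2], SPlus [3] and idealized Muon [4] as
$$\Delta W\propto -R\,f(R^\top M),\tag{1}$$
where $M$ is the momentum, $f$ is a base optimizer and $R$ is an eigenbasis of a gradient Gram matrix. They then showed experimentally that another policy for $R$, called ARO, trains language models faster.

They left open which rotation is right under noise. Their evidence suggests that maximizing the alignment $\mathcal J(R)=\langle M,Rf(R^\top M)\rangle$ is too aggressive, that the eigen-rotation is too cautious, and that sharing a rotation across layers can help. Existing guarantees do not decide these points. They either hold for arbitrary rotations [7] or measure the solution in a rotation-invariant norm [8, 9, 10].

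> *How much must an optimizer lose because it has to find its own rotation, and which policy loses no more than that?*

### 1.1 Key insights: the columns share the cost of the rotation

A rotation has order $m^2$ parameters, so one expects a policy that fits it to a noisy momentum to overfit. However, the same rotation has to serve every column. We show that $m$ independent columns prevent overfitting. Among the rotations that are quiet on average, none can make the realized noise much louder, even if it is chosen after seeing that noise.

This lets us answer three questions.

> **Q1:** Which rotation policy is optimal under noise?
>
> **Q2:** What is gained by sharing a rotation across more columns or layers?
>
> **Q3:** Are the existing policies close to optimal?

Table 1 reports the *price*: the worst-case error divided by the minimax error with a known rotation. The overhead in gradient samples is the square of the price.

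| Method | Price |
|---|---|
| No rotation, eigen-rotation, ARO or polar policy (Theorem 6a) | $\Omega(m^{1/2})$ |
| Fixed rotation computed from the noise alone (Theorem 6b) | $\Omega(m^{1/4})$ |
| **Best possible; attained by budgeted rotation** (Theorem 1) | $\Theta(\min\{m^{1/4},1+\sqrt{m/b}\})$ |
| **Best possible for i.i.d. columns; polynomial time** (Theorem 2) | $\Theta(1+(m/n)^{1/4})$ |

*Table 1: The price of an unknown rotation.*

### 1.2 Contributions

- **The minimax price and an optimal policy.** We determine the price up to universal constants for all $m$, $n$ and $b$. The optimal method has the form (1), and the lower bound covers all optimizers (Section 3).
- **The computational boundary.** We give an efficient optimal method for the noise model of [1], and a conditional hardness theorem for the general model (Section 4).
- **A uniform noise inequality.** We control a Gaussian matrix in all frames at once, with no logarithmic loss, by a volume argument (Section 5).
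- **A separation from existing policies.** They can need order $m$ times more samples than the optimum, under every schedule (Section 6).

## 2 Warmup: Optimization in a Hidden Frame

**Notation.** We write $|\cdot|$ for the Euclidean norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The constants $c$ and $C$, and those hidden in $\asymp$, are universal. We assume $m\ge2$. A *frame* is an orthogonal matrix $R=[r_1,\dots,r_m]$. Column signs play no role, so one may require $\det R=1$.

**Problems.** The loss $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$ is convex and $\beta$-smooth in the Frobenius norm. A query at $W$ returns $\nabla\mathcal L(W)+\xi$, where $\xi$ is a fresh copy of a centered Gaussian matrix. Its $j$th column $\xi_j$ has covariance $\Sigma_j$. The noise level of that column in the frame $R$ is
$$N_j(R)=\sum_{i=1}^m\sqrt{r_i^\top\Sigma_jr_i}.$$
The *error* of an optimizer with output $\widehat W$ is $\mathbb E\,\mathcal L(\widehat W)-\min\mathcal L$.

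**Definition.** A frame $R$ is *good* if, for some minimizer $W^\star$,
$$\|R^\top W^\star\|_\infty\le D\qquad\text{and}\qquad N_j(R)\le\sigma\ \text{ for all }j.$$
A problem has *width* $b$ if its columns split into $b$ equal blocks with independent noise. Any dependence is allowed inside a block. Let $\mathcal P_b$ be the class of problems of width $b$ that have a good frame.

**The known-frame rate.** If a good frame is given, the minimax error after $T$ queries has order
$$\varepsilon_T=Dn\sigma/\sqrt T.$$
This is the usual rate of diagonal adaptive methods on a cube [11, 12]. It also follows from Lemma B.1 and Appendix C.1.

We study the regime where noise determines the error:
$$T\ge C(m+\log nT),\qquad \frac{C\sigma}{D\sqrt T}\le\beta\le\frac{\sigma\sqrt T}{Dm^2\log(eT)}.\tag{2}$$
For any fixed $\beta>0$, condition (2) holds once $T$ exceeds a polynomial in $m$, $\log n$, $\beta D/\sigma$ and $\sigma/(\beta D)$.

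> **Remark 1.** Every problem has width 1. The analysis in [1] assumes i.i.d. columns, which is a special case of $b=n$. A good frame depends on the unknown solution and need not diagonalize any covariance. Knowing the noise therefore does not reveal it.

## 3 Methodology: Budgeted Rotation

### 3.1 Update overview

For the sign base optimizer, the ARO objective is $\mathcal J(R)=\|R^\top M\|_1$. We maximize it over the frames that respect the noise budget,
$$\mathcal R=\{R:N_j(R)\le\sigma\text{ for all }j\}.$$
Start from $W_0=0$, let $G_t$ be the gradient queried at $W_{t-1}$, and set
$$\boxed{\begin{aligned}
M_t&=G_1+\dots+G_t+\sqrt{T-t}\,\zeta_t,\\
R_t&\in\arg\max_{R\in\mathcal R}\|R^\top M_t\|_1,\\
W_t&=\big(1-\tfrac1t\big)W_{t-1}-\tfrac Dt\,R_t\operatorname{sign}(R_t^\top M_t).
\end{aligned}}\tag{3}$$
Here $\zeta_t$ is an independent copy of the noise. It can be obtained by querying one point twice and dividing the difference by $\sqrt2$. Such differences also estimate the $\Sigma_j$. Thus (3) is rotated sign descent with weight decay and a perturbed momentum.

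> **Remark 2 (the two extremes of [1]).** An infinite budget gives unconstrained maximization of $\mathcal J$. If all columns have covariance $\Sigma$, the smallest feasible budget is $\operatorname{tr}\Sigma^{1/2}$, and only eigenbases of $\Sigma$ meet it. The budget interpolates between these two policies.

### 3.2 The exact price

**Theorem 1.** *Let $\rho=\min\{m^{1/4},1+\sqrt{m/b}\}$. Under (2), the minimax error over $\mathcal P_b$ with $T$ queries satisfies*
$$\inf_{\text{optimizers}}\ \sup_{\mathcal P_b}\ \big(\mathbb E\,\mathcal L(\widehat W)-\min\mathcal L\big)\ \asymp\ \rho\,\varepsilon_T.$$
*The upper bound is attained by (3) with estimated covariances, given only $D$, $\sigma$ and $T$. The lower bound holds on quadratic losses, for all adaptive randomized optimizers, even if they know the noise law.*

*With known covariances, $T$ steps of (3) have error at most*
$$16\rho\,\varepsilon_T+2\beta D^2mn\,\frac{\log(eT)}T\qquad\text{for every }T\ge1.$$

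There are three regimes. Up to $b=\sqrt m$, sharing a rotation does not improve the price. Between $\sqrt m$ and $m$, the sample overhead falls as $m/b$. From $b=m$ on, it is constant. Stacking layers with independent noise adds their blocks, so the theorem also quantifies cross-layer sharing when the layers have a common good frame.

> **Takeaway.** Maximizing alignment within a noise budget is minimax optimal. With $m$ independent blocks it matches an optimizer that knows the frame.

## 4 Practical Considerations

### 4.1 An efficient optimal update for i.i.d. columns

The maximization in (3) is nonconvex. It can be relaxed when the columns are i.i.d. with covariance $\Sigma$. Let $k=\min\{m,\sqrt{mn}\}$, and let $P$ project onto the eigenvectors of $\Sigma^{1/2}$ with eigenvalue above $\sigma/k$. Let $(u_t,v_t)$ be a top singular pair of $\Sigma^{-1/2}PM_t$, with the inverse taken on the range of $P$. Replace the last two lines of (3) by
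$$W_t=\big(1-\tfrac1t\big)W_{t-1}-\frac{D\sqrt n}{t}\left(\sigma\,\Sigma^{-1/2}u_tv_t^\top+\sqrt m\,\frac{(I-P)M_t}{\|(I-P)M_t\|_F}\right).\tag{4}$$
Either term is omitted if the corresponding part of $M_t$ vanishes.

**Theorem 2.** *Under (2), the minimax error over the problems in $\mathcal P_n$ with i.i.d. noise columns has order $(1+(m/n)^{1/4})\,\varepsilon_T$. It is attained by (4) with an estimated covariance. Running the one-column version of (4) on each column gives error $O(m^{1/4}\varepsilon_T)$ on every $\mathcal P_b$.*

In the noisy subspace, (4) keeps only the top singular direction of the whitened momentum. Orthogonalization instead gives all singular directions equal weight.

### 4.2 A barrier for general columns

In the *planted sparse vector* problem, one sees $N$ vectors in $\mathbb R^d$. Under the null hypothesis they are independent standard Gaussians. Under the alternative there is a hidden uniform unit vector $v$. Each component along $v$ is then independently $0$ with probability $1-\delta$ and $\mathcal N(0,1/\delta)$ otherwise. The components orthogonal to $v$ remain standard Gaussian.

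Mao and Wein [20] prove low-degree lower bounds for detection when $d\delta\gg\sqrt N$, and conjecture hardness in that regime. We count real arithmetic operations.

**Theorem 3.** *Suppose that a polynomial-time optimizer, given the covariances, has error $o(m^{1/46})\,\varepsilon_T$ on $\mathcal P_m$ for $n=m$, $\beta=\sigma/D$ and some $T\le\operatorname{poly}(m)$. Then a polynomial-time test detects a planted sparse vector with vanishing error probability, along a sequence with $d\le N$ and $d\delta\ge N^{0.51}$.*

Only this barrier relies on a hardness conjecture. All other results are unconditional.

## 5 Why Sharing Works: A Uniform Noise Inequality

For a fixed $R\in\mathcal R$, we have $\mathbb E\|R^\top\xi\|_1\le n\sigma$. The analysis of (3) needs such a bound when $R$ depends on $\xi$. A union bound over frames is too expensive, because the noise can be sparse and different in every column. Our main tool avoids it.

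**Theorem 4.** *Let $\xi^1,\dots,\xi^b$ be independent centered Gaussian matrices with $m$ rows. Put*
$$h_g(r)=\sum_{j\text{ a column of }\xi^g}\sqrt{r^\top\Sigma_jr},$$
*and fix weights $s_1,\dots,s_b>0$. There are random coefficients $c_g\ge0$ such that, almost surely,*
$$\sum_g\|r^\top\xi^g\|_1\le\sum_gc_g\,h_g(r)\quad\text{for all }r\in\mathbb R^m,\qquad\text{and}\qquad\mathbb E\sum_gc_gs_g\le16\big(\|s\|_1+\sqrt m\,|s|\big).$$

Take $s_g=n\sigma/b$ and sum over the columns of a frame. This gives
$$\mathbb E\max_{R\in\mathcal R}\|R^\top\xi\|_1\le16\,n\sigma\big(1+\sqrt{m/b}\big).\tag{5}$$
The argument does not use orthogonality, and it also allows unequal budgets.

Exact independence can be dropped at a logarithmic cost.

**Proposition 5.** *If $\operatorname{Cov}(\operatorname{vec}\xi)\preceq\kappa\operatorname{diag}(\Sigma_1,\dots,\Sigma_n)$ with $\kappa\ge1$, then*
$$\mathbb E\max_{R\in\mathcal R}\|R^\top\xi\|_1\le n\sigma\Big(1+C\sqrt{\kappa m\log(2n)/n}\Big).$$

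By Lemma B.1, the unchanged method (3) therefore has constant price whenever $n\ge\kappa m\log(2n)$.

## 6 Which Rotations Fall Short

A *standard rotated method* starts at $W_0=0$ and takes steps
$$W_t=\alpha_tW_{t-1}-\eta_tR_tf_t(R_t^\top M_t).$$
Here $M_t$ is a linear combination of the minibatch gradients so far, with nonzero weight on the newest. All coefficients and batch sizes follow arbitrary preset schedules, with $T$ queries in total. The base $f_t$ is Sign, RowNorm or Adam.

Let $C_t$ be $M_tM_t^\top$ or a moving average of the matrices $G_sG_s^\top$. The rotation is one of the following:

- a constant deterministic frame;
- an eigenbasis of $C_t$, or the power step $\mathrm{QR}(C_tR_{t-1})$;
- the ARO step $\mathrm{QR}\big(M_tf_t(R_{t-1}^\top M_t)^\top\big)$, or the same step with the polar factor in place of QR.

The initial frame is deterministic or is the left singular basis of the first gradient. If a new frame only reorders or flips the old vectors, the old frame is kept, so Adam's state stays attached to its direction. This class contains idealized Muon, one-sided SOAP and SPlus, ARO-Sign and ARO-Adam.

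**Theorem 6.** *Assume (2).*

*(a) Let $m$ be a power of two and $n=mb$. Every standard rotated method has error at least $\sqrt m\,\varepsilon_T/32$ on some quadratic problem in $\mathcal P_b$.*

*(b) Suppose that a method fixes a frame using only the noise law, and then updates each rotated row from that row's own gradients. For every $n$, it has error at least $c\,m^{1/4}\varepsilon_T$ on some quadratic problem in $\mathcal P_n$ with i.i.d. columns.*

Averaged SGD already attains $O(\sqrt m\,\varepsilon_T)$, since $\|W^\star\|_F\le D\sqrt{mn}$ and $\mathbb E\|\xi\|_F^2\le n\sigma^2$. In the worst case, then, the policies in (a) recover none of the benefit of the hidden frame.

> **Remark 3 (scope).** Part (a) uses strongly correlated columns within each block. It does not cover the Sinkhorn base, a global rescaling of Adam's update, or a random initial frame. These worst-case bounds do not contradict the speedups measured in [1].

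## 7 Related Works

**Guarantees for matrix optimizers.** One-sided Shampoo and ASGO adapt to the gradients over an operator-norm ball [8, 9]. Jiang et al. [10] obtain comparable regret by smoothing, including Gaussian perturbation. Sun, Li and Lin [7] prove nonconvex rates for SOAP-type methods that hold for every choice of rotations. These results do not compare with the best frame, and we know of no earlier result that determines how the cost of doing so depends on width.

**Adapting to a geometry.** Diagonal methods are minimax optimal on known cubes [12]. Full-matrix bounds that depend on the comparator appear in [13, 14]. The general idea that many tasks can share the cost of one representation comes from multitask learning; see [17] for dictionaries.

**Algorithmic ingredients.** The perturbation in (3) is the random playout of [15]. The link between Frank–Wolfe steps and weight decay is used in [16]. The objective $\mathcal J$ and the proposal to balance alignment against stability are due to [1].

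**Convex geometry.** Chaining bounds for subspaces of $L_1$ lose a logarithm [18]. Reis and Rothvoss [19] removed that logarithm from $\ell_1$ sparsification, and we take from their work the idea of replacing chaining by volume. They choose and reweight segments of a given zonotope. In Theorem 4 the segments are dictated by the noise, and only the containing bodies can be reweighted.

## 8 Conclusion and Future Directions

The price of an unknown rotation is governed by the number of independent noise blocks that share it. A noise budget turns the ARO objective into a minimax optimal policy, while the standard policies can be polynomially worse.

Our results concern convex losses, additive Gaussian noise and one-sided rotations. We make no empirical claims. Open questions include:

- the exact polynomial-time price for square matrices with independent columns, whose exponent lies between $1/46$ (conditionally) and $1/4$;
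- the price for two-sided rotations and for the Sinkhorn base;
- the price when curvature dominates noise.

# Appendix

## A Proofs for Section 5

### A.1 Proof of Theorem 4

The inequality says that a random zonotope lies inside a weighted sum of fixed convex bodies. We process the blocks one at a time, adding a multiple of a fixed body and then subtracting the zonotope. Whenever the multiple has to be large, the volume grows. An extremal choice of the initial body limits the total growth.

**Step 1: Reduction to small weights.** It suffices to prove the bound $16A$ under the extra assumption
$$s_g\le A/m\ \text{ for all }g,\qquad A=\textstyle\sum_gs_g.\tag{6}$$
To see this, put $\tau=|s|/\sqrt m$ and $q_g=\lceil s_g^2/\tau^2\rceil$. Write $\xi^g$ as a sum of $q_g$ independent copies of $\xi^g/\sqrt{q_g}$. Give each piece the weight $s_g/\sqrt{q_g}\le\tau$. The total weight $A'=\sum_g\sqrt{q_g}\,s_g$ satisfies
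$$m\tau\le A'\le\|s\|_1+\sqrt m\,|s|,$$
so the pieces satisfy (6). If $c_{g,\ell}$ are their coefficients, the triangle inequality shows that $c_g=\sum_\ell c_{g,\ell}/\sqrt{q_g}$ works for the original blocks. Taking conditional expectations makes $c_g$ a function of the original noise.

**Step 2: Two volume facts.** Let $E_g=\sum_j\Sigma_j^{1/2}B_2^m$, a Minkowski sum over the columns of block $g$. Its support function is $h_g$. For a matrix $X$ with columns $x_j$, the zonotope $Z(X)=\sum_j[-x_j,x_j]$ has support function $\|r^\top X\|_1$. We must show that
$$\sum_gZ(\xi^g)\subseteq\sum_gc_gE_g.$$
We may assume that $\sum_gE_g$ has interior. Otherwise we work in its span, where (6) still holds.

For a convex body $K$ with surface area measure $S_K$, and a compact convex set $E$ with support function $h_E$, the first variation formula [21] reads
$$\theta(K,E):=\frac{d}{dt}\Big|_{t=0^+}\log\operatorname{vol}(K+tE)=\frac1{\operatorname{vol}K}\int h_E\,dS_K.$$
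The volume of $K+tE$ is a polynomial in $t$, and its logarithm is concave by Brunn–Minkowski. Hence $\theta(K+tE,E)$ is continuous, decreases to zero, and satisfies
$$\log\operatorname{vol}(K+tE)-\log\operatorname{vol}K\ge t\,\theta(K+tE,E).\tag{7}$$

Next let $K\ominus Z=\{x:x+Z\subseteq K\}$. For a centered zonotope $Z$,
$$\operatorname{vol}(K\ominus Z)\ge(1-\theta(K,Z))\operatorname{vol}K.\tag{8}$$
Indeed, subtracting $[-v,v]$ shortens each chord parallel to $v$ by at most $2|v|$. By Cauchy's projection formula, the lost volume is at most
$$2|v|\operatorname{vol}_{m-1}(P_{v^\perp}K)=\int|\langle u,v\rangle|\,dS_K(u).$$
Subtract the segments of $Z$ in turn. The projections only shrink, so these bounds add up to (8).

**Step 3: Splitting off the atypical noise.** Fix a body $K$. We claim that
$$Z(\xi^g)\subseteq Z_g+d_gE_g,\qquad\theta(K,Z_g)\le2\theta(K,E_g),\qquad\mathbb E\,d_g\le1,\tag{9}$$
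for a random centered zonotope $Z_g$ and a random number $d_g\ge0$.

Write $\xi^g=\Gamma z$, where $\Gamma$ is linear and $z$ is a standard Gaussian vector. Cauchy–Schwarz in each column gives $Z(\Gamma y)\subseteq|y|E_g$ for every $y$. The integral formula gives $\mathbb E\,\theta(K,Z(\Gamma z))=\sqrt{2/\pi}\,\theta(K,E_g)$. By Markov's inequality, the closed convex set
$$\{y:\theta(K,Z(\Gamma y))\le2\theta(K,E_g)\}$$
has Gaussian measure at least $1/2$.

Let $y$ be the point of this set nearest to $z$. Put $Z_g=Z(\Gamma y)$ and $d_g=|z-y|$. Gaussian isoperimetry gives $\Pr(d_g>t)\le\Pr(\mathcal N(0,1)>t)$ for $t\ge0$. This proves (9).

**Step 4: The volume potential.** Choose $K_0=\sum_ga_gE_g$ of maximal volume subject to $a_g\ge0$ and $\sum_ga_gs_g=A$. For $g=1,\dots,b$, let $t_g$ be the least $t\ge3$ with $\theta(K_{g-1}+tE_g,E_g)\le1/4$. Put
$$K_g'=K_{g-1}+t_gE_g,\qquad\theta_g=\theta(K_g',E_g).$$
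The body $K_g'$ depends only on the earlier blocks. Apply (9) conditionally on them, with $K=K_g'$, and set $K_g=K_g'\ominus Z_g$.

We have $\log(1-2\theta)\ge-3\theta$ on $[0,1/4]$. So (7) and (8) give
$$\log\frac{\operatorname{vol}K_g}{\operatorname{vol}K_{g-1}}\ge t_g\theta_g+\log(1-2\theta_g)\ge(t_g-3)\theta_g=\frac{t_g-3}4.\tag{10}$$
The last equality holds because either $t_g=3$ or $\theta_g=1/4$. In particular, each $K_g$ is a symmetric convex body and contains the origin.

**Step 5: Conclusion.** The inclusions $K_g+Z_g\subseteq K_{g-1}+t_gE_g$ imply
$$K_b+\sum_gZ_g\subseteq\sum_g(a_g+t_g)E_g.\tag{11}$$
Define $x$ by $\sum_gt_gs_g=xA$. By (11) and the maximality of $K_0$, we have $\operatorname{vol}K_b\le(1+x)^m\operatorname{vol}K_0$. Now (6) and (10) give
$$(x-3)A=\sum_g(t_g-3)s_g\le\frac Am\sum_g(t_g-3)\le4A\log(1+x).$$
This forces $x<14$. By (9) and (11), the coefficients $c_g=a_g+t_g+d_g$ give the required inclusion, and
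$$\mathbb E\sum_gc_gs_g\le A+14A+A=16A.\qquad\blacksquare$$

### A.2 Proof of Proposition 5

Discard the columns with $\Sigma_j=0$. Put $S=\sum_j\Sigma_j$ and work in its range. The numbers $\ell_j=\operatorname{tr}(\Sigma_jS^{-1})$ sum to at most $m$. Define
$$X_r=\|r^\top\xi\|_1-\mathbb E\|r^\top\xi\|_1,\qquad\mathcal T=\Big\{r:\sum_j\sqrt{\ell_j}\,|\Sigma_j^{1/2}r|\le1\Big\}.$$

Under the covariance hypothesis, [23, Theorem 1] states that
$$\mathbb E\prod_jF_j(\xi_j)\le\prod_j\big(\mathbb EF_j(\xi_j)^\kappa\big)^{1/\kappa}\qquad\text{for all measurable }F_j\ge0.$$
The variable $Y_j=|r^\top\xi_j|-|r'^\top\xi_j|$ satisfies $|Y_j|\le|(r-r')^\top\xi_j|$. Symmetrization gives
$$\mathbb Ee^{\lambda(Y_j-\mathbb EY_j)}\le\mathbb E\cosh(2\lambda Y_j)\le e^{2\lambda^2|\Sigma_j^{1/2}(r-r')|^2}.$$
Therefore $\mathbb Ee^{\lambda(X_r-X_{r'})}\le e^{2\kappa\lambda^2|S^{1/2}(r-r')|^2}$.

Talagrand's comparison theorem [22] bounds the expected supremum of a centered process with subgaussian increments by $C$ times that of a Gaussian process with the same metric. With $z\sim\mathcal N(0,S)$, it yields
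$$\mathbb E\sup_{\mathcal T}X_r\le C\sqrt\kappa\;\mathbb E\sup_{\mathcal T}\langle z,r\rangle.$$
For $r\in\mathcal T$,
$$\langle z,r\rangle=\sum_j\langle\Sigma_j^{1/2}S^{-1}z,\Sigma_j^{1/2}r\rangle\le\max_j\frac{|\Sigma_j^{1/2}S^{-1}z|}{\sqrt{\ell_j}}.$$
Each ratio is the norm of a Gaussian vector and has second moment 1. The expected maximum is thus at most $C\sqrt{\log2n}$.

By homogeneity, $\|R^\top\xi\|_1\le\sum_jN_j(R)\big(1+\sqrt{\ell_j}\sup_{\mathcal T}X_r\big)$ for every frame. Since $\sum_j\sqrt{\ell_j}\le\sqrt{mn}$, the claim follows. $\blacksquare$

## B Upper Bounds in Theorems 1 and 2

We first bound the error by a Gaussian width, and then bound the relevant widths.

**Lemma B.1.** *Let $K=-K$ be compact, contain a minimizer $W^\star$, and have Frobenius radius at most $\varrho$. Put $h(M)=\max_{U\in K}\langle U,M\rangle$ and $w(K)=\mathbb Eh(\xi)$. With $M_t$ as in (3), let*
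$$U_t\in\arg\min_{U\in K}\langle U,M_t\rangle,\qquad W_t=(1-1/t)W_{t-1}+U_t/t.$$
*Then $W_T$ has error at most $w(K)/\sqrt T+2\beta\varrho^2\log(eT)/T$.*

*Proof.* Write $\bar G_t=\nabla\mathcal L(W_{t-1})$ and $\Delta_t=\mathcal L(W_t)-\min\mathcal L$. Smoothness and convexity give
$$t\Delta_t\le(t-1)\Delta_{t-1}+\langle\bar G_t,U_t-W^\star\rangle+2\beta\varrho^2/t.\tag{12}$$
Since $-U_t\in K$,
$$h(M_t-\bar G_t)\ge\langle-U_t,M_t-\bar G_t\rangle=h(M_t)+\langle\bar G_t,U_t\rangle.$$

Set $M_0=\sqrt T\zeta_0$. Both $M_t-\bar G_t$ and $M_{t-1}$ equal $\sum_{s<t}G_s$ plus an independent copy of $\sqrt{T-t+1}\,\xi$. They have the same law, so the expectations telescope:
$$\sum_t\mathbb E\langle\bar G_t,U_t\rangle\le\mathbb Eh(M_0)-\mathbb Eh(M_T)\le\sqrt T\,w(K)+\sum_t\mathbb E\langle\bar G_t,W^\star\rangle.$$
The last step uses $h(M_T)\ge-\langle W^\star,M_T\rangle$. Summing (12) completes the proof. $\blacksquare$

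Method (3) is this iteration for
$$K=\{RX:R\in\mathcal R,\ \|X\|_\infty\le D\},\qquad h(M)=D\max_{R\in\mathcal R}\|R^\top M\|_1.$$
Method (4) is the same iteration for
$$K'=\{U:\|\Sigma^{1/2}PU\|_{\rm nuc}\le D\sigma\sqrt n,\ \ \|(I-P)U\|_F\le D\sqrt{mn}\}.$$
The set $K$ has radius $D\sqrt{mn}$. The set $K'$ has radius at most $2Dm\sqrt n$, because $\|PU\|_F\le kD\sqrt n$ on it.

**Lemma B.2.** *For i.i.d. columns and nonempty $\mathcal R$, we have $K\subseteq K'$ and $w(K')\le3Dn\sigma\max\{1,(m/n)^{1/4}\}$.*

*Proof.* An element of $K$ has the form $U=\sum_ir_ix_i^\top$ with $|x_i|\le D\sqrt n$. Hence
$$\|P\Sigma^{1/2}U\|_{\rm nuc}\le\sum_i|\Sigma^{1/2}r_i|\,|x_i|\le D\sigma\sqrt n,\qquad\|U\|_F\le D\sqrt{mn}.$$
This proves the inclusion.

For $R\in\mathcal R$, we have $\operatorname{tr}\Sigma^{1/2}\le\sum_i|\Sigma^{1/2}r_i|\le\sigma$. Thus $\operatorname{rank}P\le k$ and $\operatorname{tr}((I-P)\Sigma)\le\sigma^2/k$. A standard Gaussian matrix with at most $k$ rows and $n$ columns has expected operator norm at most $\sqrt k+\sqrt n$ [22]. Therefore
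$$w(K')\le D\sigma\sqrt n(\sqrt k+\sqrt n)+D\sqrt{mn}\;\sigma\sqrt{n/k}=Dn\sigma\big(1+\sqrt{k/n}+\sqrt{m/k}\big).$$
Substitute $k=\min\{m,\sqrt{mn}\}$. $\blacksquare$

**Known covariances.** Apply Lemma B.2 with $n=1$ to each column of a general problem. The product of the resulting sets contains $K$. Its Gaussian width is at most $3m^{1/4}Dn\sigma$, whatever the dependence between columns. Together with (5), this gives $w(K)\le16\rho Dn\sigma$.

All the upper bounds now follow from Lemma B.1. Under (2), its curvature term is $O(\varepsilon_T)$ in each case.

**Unknown covariances.** Spend a quarter of the queries on noise samples, and let $\widehat\Sigma_j$ be the empirical covariances. By Gaussian covariance estimation [22] and (2), with probability at least $1-1/T$,
$$\Sigma_j\preceq2\widehat\Sigma_j\preceq4\Sigma_j\qquad\text{for all }j.$$
Build the sets from $2\widehat\Sigma_j$ and the budget $2\sigma$, using $\widehat\Sigma_1$ for all columns in the i.i.d. case. Run $\lfloor T/4\rfloor$ steps at three queries per step.

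On this event the sets contain $W^\star$. Every admitted frame has true noise levels at most $2\sigma$, so the bound on $w(K)$ at most doubles. The same holds for $w(K')$, since increasing a Gaussian covariance increases the expectation of a convex function.

If no frame is admitted, output zero. The radius bounds always hold, so the failure event contributes $O(\beta D^2m^2n/T)=O(\varepsilon_T)$. $\blacksquare$

## C Lower Bounds in Theorems 1, 2 and 6

Each construction draws a quadratic problem at random and reduces optimization to estimating scalars.

### C.1 A common reduction

**Lemma C.1.** *Let $x$ be symmetric, with $\mathbb Ex^2=a^2$ and $\mathbb Ex^4\le3a^4$. Let $z$ be an independent standard Gaussian. Suppose an estimator sees $|x|$, the value $y=x+2az$, and other data independent of $(x,z)$ given $|x|$. Its mean squared error is at least $a^2/4$.*

*Proof.* Condition on $|x|=u$ and put $\lambda=u^2/(4a^2)$. The posterior mean is $u\tanh(uy/(4a^2))$. Its mean squared error is
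$$u^2\big(1-\mathbb E\tanh(\lambda+\sqrt\lambda z)\big)\ge u^2(1-\lambda),$$
because $\tanh$ is odd and 1-Lipschitz. Averaging over $u$ gives at least $a^2-3a^2/4$. $\blacksquare$

For each column $j$, choose a set $I_j$ of $k$ rows and a uniform target $x_j\in\{\pm a\}^{I_j}$. Take
$$\mathcal L(W)=\frac\gamma2\sum_j|P_{I_j}w_j-x_j|^2,\qquad\Sigma_j=s^2P_{I_j},\qquad\gamma=\frac{s}{2a\sqrt T}.\tag{13}$$
Columns either have independent targets and noise, or are exact duplicates in both.

A query anywhere is equivalent to observing $-\gamma x_j+\xi_j$ for all $j$. After $T$ queries the sample mean is sufficient. It shows each coordinate of $x_j$ with noise of standard deviation $s/(\gamma\sqrt T)=2a$. By Lemma C.1, every optimizer has average error at least
$$\frac\gamma2\cdot nk\cdot\frac{a^2}4=\frac{nkas}{16\sqrt T}.\tag{14}$$
All our choices have $s\le\sigma$ and $a\ge cD$, so $\gamma\le\beta$ by (2).

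With independent columns, $I_j=\{1\}$, $a=D$ and $s=\sigma$, the identity frame is good. Then (14) equals $\varepsilon_T/16$. This is the known-frame lower bound. It also proves the lower bound of Theorem 1 for $b>m/2$, and that of Theorem 2 for $n>m/4$.

### C.2 Hiding a large target in a good frame

We use Kashin's theorem [24] in its dual form. For $N\ge2d$, some orthogonal projection of $[-1,1]^N$ onto a $d$-dimensional subspace contains the ball of radius $c\sqrt N$ in that subspace.

Let $\mathcal H$ be the span of the first $\lfloor m/2\rfloor$ coordinates, and let $V\subseteq\mathcal H$ be a subspace. The space $V\oplus\mathcal H^\perp$ has dimension at least $\max\{2\dim V,m/2\}$. It therefore has an orthonormal basis whose unit cube projects onto a set containing the ball of radius $c_0\sqrt m$ in $V$. Complete this basis to a frame $R$ with any orthonormal basis of $\mathcal H\cap V^\perp$. Two properties follow.

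1. Each $x\in V$ with $|x|\le c_0D\sqrt m$ equals $P_{\mathcal H}w$ for some $w$ with $\|R^\top w\|_\infty\le D$.
2. Let $F=F_1\oplus F_2$, where $F_1\subseteq V$ and $F_2$ is spanned by some of the completing vectors. By Cauchy–Schwarz, $\sum_i|P_Fr_i|\le\dim F_2+\sqrt{m\dim F_1}$.

In both applications, $a=c_0D\sqrt{m/k}$ and $V$ is the span of the targets. Property 1 then supplies a minimizer of (13) inside the rotated cube.

**Theorem 1 for $b\le m/2$.** Let $k=\lfloor\min\{\sqrt m,m/(2b)\}\rfloor$ and $s=\sigma/(2\sqrt m)$. Give the $b$ blocks disjoint sets of $k$ rows in $\mathcal H$. Make the columns within a block duplicates, with target $x_g$.

Choose the completing vectors to include a basis of the orthogonal complement of $x_g$ within each block's rows. Property 2 gives $N_j(R)\le s(k+\sqrt m)\le\sigma$, so $R$ is good. The bound (14) equals
$$c_0\sqrt k\,\varepsilon_T/32\ge c\rho\,\varepsilon_T.\qquad\blacksquare$$

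**Theorem 2 for $n\le m/4$.** Let $k=\lfloor\sqrt{mn}/2\rfloor$ and $s=\sigma/(2\sqrt{mn})$. Use independent columns, all with $I_j=\{1,\dots,k\}$. Choose the completing vectors to include a basis of $\mathbb R^k\cap V^\perp$.

Since $\dim V\le n$, property 2 gives $N_j(R)\le s(k+\sqrt{mn})\le\sigma$. The bound (14) equals
$$c_0\sqrt{k/n}\,\varepsilon_T/32\ge c(m/n)^{1/4}\varepsilon_T.\qquad\blacksquare$$

### C.3 Proof of Theorem 6(a)

We construct noise that is concentrated in the good frame and spread out in a second frame. Every listed policy stays in the second frame.

**The problem.** Let $Q$ be the method's deterministic initial frame, or the identity if there is none. Index coordinates by $\mathbb Z_2^{\log_2m}$. Let $\chi_i\in\{\pm1\}^m$ be the characters of this group, and let $H$ have rows $\chi_i^\top/\sqrt m$.

For $x\in\mathbb R^m$, define the square block $B(x)$ by letting $Q^\top B(x)$ have rows $x_i\chi_i^\top$. In the frame $R_\star=QH$,
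$$(R_\star^\top B(x))_{pq}=m^{-1/2}\sum_ix_i\chi_i(p+q)=(H^\top x)_{p+q}.$$
Each column of $R_\star^\top B(x)$ is thus a permutation of $H^\top x$.

Take $\mathcal L(W)=\frac\gamma2\|W-W^\star\|_F^2$. Independently for each $g$, let block $g$ of $W^\star$ be $B(Hu_g)$, with $u_g$ uniform in $\{\pm D\}^m$. Let the noise in that block be $B(\nu_g)$, where
$$\nu_g=\frac{\sigma}{2\sqrt m}\,z_g\mathbf 1+\frac{\sigma}{2m}\,z_g',\qquad z_g\sim\mathcal N(0,1),\quad z_g'\sim\mathcal N(0,I_m)\ \text{ independent}.$$
Since $H^\top\mathbf 1=\sqrt m\,e_0$, we have $N_j(R_\star)\le\sigma/2+\sigma/2$. Also $\|R_\star^\top W^\star\|_\infty=D$. So $R_\star$ is good.

**The policy stays at $Q$.** Let $\mathcal V$ be the linear space of matrices $[B(x_1),\dots,B(x_b)]$. By orthogonality of characters, $Q^\top XY^\top Q$ is diagonal for all $X,Y\in\mathcal V$. We show by induction that $W_t\in\mathcal V$ and $R_t=Q$, up to a fixed reordering and fixed signs.

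If the earlier iterates lie in $\mathcal V$, so do the gradients and $M_t$. Each base optimizer multiplies an entry of $Q^\top M_t$ by a positive factor. That factor depends only on the magnitudes in the entry's history, or on its row norm. It is therefore constant along a row of a block, and $Qf_t(Q^\top M_t)\in\mathcal V$.

The newest noise has a density on $\mathcal V$. Hence $Q^\top C_tQ$ is almost surely diagonal with distinct positive entries, and $Q^\top M_tf_t(Q^\top M_t)^\top$ is almost surely positive diagonal. Every listed policy returns $Q$. This completes the induction.

**The error.** Row $i$ of $Q^\top W_t$ now depends only on the observations in row $i$. There, the scalar $(Hu_g)_i$ is observed with gradient noise of standard deviation $s\in[\sigma/(2\sqrt m),\sigma]$. Different blocks are independent.

This scalar is a Rademacher sum with second moment $D^2$ and fourth moment at most $3D^4$. Choose $\gamma=s/(2D\sqrt T)\le\beta$. By Lemma C.1, the average error is at least
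$$\frac\gamma2\cdot mn\cdot\frac{D^2}4\ge\frac{\sqrt m\,\varepsilon_T}{32}.\qquad\blacksquare$$

### C.4 Proof of Theorem 6(b)

Let $k=\lfloor\sqrt m\rfloor$, $s=\sigma/(2\sqrt m)$ and $a=D\sqrt{m/(2k)}$. Let $P$ project onto the first $k$ coordinates. Use i.i.d. noise columns with covariance $s^2P$. Take
$$\mathcal L(W)=\tfrac\gamma2\|W-xy^\top\|_F^2,\qquad\gamma=s/(2a\sqrt T),$$
where $x\in\{\pm a\}^k$ and $y\in\{\pm1\}^n$ are independent and uniform.

The space $\mathbb Rx\oplus\ker P$ has dimension at least $m/2$. Choose an orthonormal basis of it in which $x$ has equal coordinates, and complete this basis to a frame. The coordinates of $x$ are at most $D$, and the noise level is at most $s(k+\sqrt m)\le\sigma$. So this frame is good.

The method's frame $Q$ is independent of $(x,y)$. In that frame, entry $(i,j)$ of the target is $\langle q_i,x\rangle y_j$. Its second moment is $a_i^2=a^2|Pq_i|^2$, and its fourth moment is at most $3a_i^4$. The sample mean shows it with noise of standard deviation $2a_i$.

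Given the common magnitude of the entries in row $i$, their signs are independent. Lemma C.1 therefore applies to each entry. Since $\sum_ia_i^2=ka^2$, the bound (14) holds again. It equals $\sqrt{k/2}\,\varepsilon_T/32$. $\blacksquare$

## D Proof of Theorem 3

We hide the targets in the noise covariances. Under the planted law the resulting problem has a good frame, so the optimizer must recover the targets. Under the null law the covariances carry no information about them.

**Construction.** Let $k\to\infty$, and set
$$p=k^2,\quad\delta=1/p,\quad d=k^{10},\quad q=dk,\quad m=n=2qdp=2k^{23},\quad N=2dp^2(k-1).$$
Then $d\delta=k^8\ge N^{0.51}$ for large $k$. Also put
$$\Lambda=q(d+1),\quad D=1,\quad\sigma=7p\sqrt\Lambda,\quad\mu=p\sqrt{\Lambda/8},\quad a=\mu/\sqrt k.$$

Split $\mathbb R^m$ into $q$ *cells*, each a direct sum of $p$ copies of $\mathbb R^d$, and $p$ *spare groups* of $qd$ coordinates. Each cell owns $2dp$ columns and a sample of $N$ vectors. Put the input sample in a uniformly random cell. For every other cell, generate an independent planted sample.

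For each column $j$ and each $\ell\le p$, form $Y_{j\ell}\in\mathbb R^{k\times d}$. Its first row is a fresh standard Gaussian vector. Its other rows are $k-1$ unused vectors from the sample of $j$'s cell.

Draw $x_j$ uniformly from $\{\pm a\}^k$, and choose an orthogonal $O_j$ with $O_je_1=x_j/\mu$. Let $A_j=O_j[Y_{j1},\dots,Y_{jp}]$ act on the coordinates of $j$'s cell. Run the optimizer, with its time limit enforced, on
$$\mathcal L(W)=\frac\gamma2\sum_j|A_jw_j-x_j|^2,\qquad\xi_j=A_j^\top z_j,\qquad\gamma=\frac1{2a\sqrt T}.$$
Here the $z_j\sim\mathcal N(0,I_k)$ are independent.

Clip the entries of $A_j\widehat w_j$ to $[-a,a]$. Let $S$ be their average squared distance from the entries of $x_j$, over the input cell, divided by $a^2$. Report "planted" if $S<1/8$.

**Null case.** In the input cell, $A_j$ is standard Gaussian whatever $x_j$ is. The only information about $x_j$ is therefore contained in $x_j+2a\,\mathcal N(0,I_k)$.

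Given all this information, the coordinates of the targets are independent. Their posterior variances are i.i.d., bounded by $a^2$, and have mean at least $a^2/4$ by Lemma C.1. Hence the conditional mean of $S$ is at least $1/4-o(1)$ with probability tending to one. Its conditional variance tends to zero. The test answers correctly with probability $1-o(1)$.

**Planted case: a good frame exists.** Let $v$ be the hidden vector of $j$'s cell. The first entry $g_{j\ell}$ of $Y_{j\ell}v$ is standard Gaussian. Each other entry is nonzero with probability $k^{-2}$, and is then $k$ times a standard Gaussian. Call $\ell$ *clean* if these other entries all vanish.

By Chernoff bounds and Gaussian concentration, with probability $1-me^{-\Omega(k)}$ every column has at most $2k$ such nonzero entries and satisfies
$$\sum_\ell|Y_{j\ell}v|\le5p,\qquad\sum_{\ell\text{ clean}}|g_{j\ell}|\ge p/2,\qquad\max_\ell\|Y_{j\ell}P_{v^\perp}\|_F\le2\sqrt{kd}.\tag{15}$$
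Assume (15). For each $\ell$, the hidden vectors in the $\ell$th summands of the $q$ cells, together with the $\ell$th spare group, span a space of dimension $\Lambda$. Apply the orthogonal cosine transform in this space. Each hidden vector then has coordinates at most $\sqrt{2/\Lambda}$ in absolute value. Complete the frame with a basis of $v^\perp$ in every summand. Cauchy–Schwarz gives
$$N_j(R)\le\sum_\ell\Big(\sqrt\Lambda\,|Y_{j\ell}v|+\sqrt d\,\|Y_{j\ell}P_{v^\perp}\|_F\Big)\le5p\sqrt\Lambda+2pd\sqrt k\le\sigma.$$

By (15), there are $t_{j\ell}\in[-1,1]$, supported on the clean indices, with $\sum_\ell t_{j\ell}g_{j\ell}=p/2$. Let $w_j^\star$ have component $\sqrt{\Lambda/2}\,t_{j\ell}v$ in summand $\ell$ of its cell, and let it vanish elsewhere. Then $A_jw_j^\star=x_j$ and $\|R^\top w_j^\star\|_\infty\le1$.

The smoothness constant is at most $\gamma(4kdp+25p^2)=O(k)\le\sigma$. So the problem belongs to $\mathcal P_m$.

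**Planted case: the test succeeds.** We have $\frac\gamma2nka^2\asymp\sqrt k\,\varepsilon_T$ and $\sqrt k\asymp m^{1/46}$. The assumed guarantee therefore makes the normalized squared error, averaged over all cells, $o(1)$ in expectation on the event (15). Clipping can only reduce this error.

All cells have the same law, so the location of the input cell is independent of the problem and of the optimizer's output. By Markov's inequality, $S\to0$ in probability. The test again answers correctly with probability $1-o(1)$. $\blacksquare$
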